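# The Price of Muddled Labels: A Sharp One-Fifth Power Law for Tuning Fixed-Design Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The MLR loss of Lounici, Meziani and Riu tunes a Tikhonov parameter by contrasting two training errors, one on the true labels and one on permuted labels. Its guarantee covers orthogonal designs. We determine how well losses built from these two errors can do on general designs.

We consider Gaussian regression with a fixed centered design of rank $r<n/2$, and all rules that globally minimize a function of the two errors that is strictly increasing in the first. Let $R^*$ be the oracle Ridge risk. Every such rule has, on some problem, a risk that exceeds $R^*+\sigma^2$ by a factor of order $(r\log^2 r)^{1/5}$. This holds for any number of permutations, with known noise level, and throughout the signal-to-noise regime proposed for MLR. An explicit rule, which averages over all permutations in closed form, attains this factor. We also find the order of the optimal factor against $R^*+k\sigma^2$ whenever $r/k$ is large. In particular, an oracle inequality with a bounded leading constant needs a remainder of order $r\sigma^2$, the risk of unregularized least squares.

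## 1. Introduction

The training error on random labels is a common measure of how much a model can memorize (Zhang et al., 2017; Arpit et al., 2017). Lounici, Meziani and Riu (2021; 2022) turned this diagnostic into an objective. Their **Muddling Labels for Regularization** (MLR) loss subtracts the training error on permuted labels from the training error on the true labels. Their AdaCap scheme minimizes it over the weights of a network and the parameter $\lambda$ of a Tikhonov output layer.

The theoretical support for this scheme is Theorem 2.1 of Lounici et al. (2022). It concerns Ridge regression with an orthogonal design of rank $r$ and a signal $\mu$ satisfying $r\sigma^2\ll\|\mu\|^2\ll n\sigma^2$. It states that MLR then follows the risk curve, up to an additive term free of $\lambda$. In that setting the oracle risk $R^*$ is equivalent to the least squares risk $r\sigma^2$. For a general spectrum $R^*$ can be far smaller. One may hope to reach it through a finer analysis, more permutations, or a better combination of the two errors.

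We determine how much these changes can achieve in the Gaussian fixed-design model. We call **muddling rule** any global minimizer of a function of the two errors that is strictly increasing in the true-label error. For centered designs with $n>2r$, and $r/k$ large, the best worst-case ratio between the risk of a muddling rule and $R^*+k\sigma^2$ has order

$$
\Big(\frac rk\Big)^{1/5}\Big(1+\frac{\log(r/k)}{k}\Big)^{2/5}.
$$

Section 2 gives the lower bound and Section 3 a matching rule.

The cause is that permuted labels measure $\operatorname{tr}(2H-H^2)$, where $H$ is the hat matrix, whereas the variance is $\sigma^2\operatorname{tr}H^2$. The closest earlier work is Arlot and Bach (2009). Extending Birgé and Massart (2007), they identified $\sigma^2\operatorname{tr}(2H-H^2)$ as the *minimal penalty* and proved that smaller multiples of it overfit. They also noted that $\operatorname{tr}H$ and $\operatorname{tr}H^2$ can have different orders. They use the minimal penalty to estimate $\sigma^2$ and then switch to Mallows' $C_L$ (see also Arlot, 2019). Our lower bound shows that the switch is necessary, since no function of the minimal penalty can replace it.

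Blanchard, Hoffmann and Reiß (2018a) prove lower bounds for sequential residual-based stopping in truncated SVD, with a critical prediction risk of order $\sigma^2\sqrt r$. Their study of general filters (2018b) uses spectral conditions that imply $\operatorname{tr}H\lesssim\operatorname{tr}H^2$. Our obstruction applies to rules that search the whole path, and it persists up to order $\sigma^2r$.

Tuning itself is cheap once the spectrum may be used. With $\sigma$ known, on any grid of parameters, $C_L$ has regret $O(\sigma\sqrt{R^*}+\sigma^2)$ (Kneip, 1994) and aggregation has regret $O(\sigma^2)$ (Bellec and Yang, 2019). The polynomial factor above is therefore the price of relying on the two training errors. We know of no earlier lower bound for this class of rules.

## 2. The limits of muddling rules

**Setting.** We observe $Y=\mu+\sigma\xi$, with $\xi\sim\mathcal N(0,I_n)$ and $\mu=X\beta^*$. The design $X$ is deterministic, with centered columns and rank $r<n/2$. Let $P$ be the orthogonal projector onto its column space. The Tikhonov operator

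$$H_\lambda=X(X^\top X+\lambda I)^{-1}X^\top$$

extends continuously to $[0,\infty]$, with $H_0=P$ and $H_\infty=0$. Put

$$
B(\lambda)=\|\mu-H_\lambda\mu\|^2,\qquad V(\lambda)=\operatorname{tr}H_\lambda^2,\qquad D(\lambda)=\operatorname{tr}(2H_\lambda-H_\lambda^2).
$$

The risk is $R(\lambda)=\mathbb E\|H_\lambda Y-\mu\|^2=B(\lambda)+\sigma^2V(\lambda)$, and $R^*=\min_\lambda R(\lambda)$.

**Random permutations.** Let $\pi_1,\dots,\pi_T$ be independent uniform permutations, independent of $Y$. We write $T=\infty$ for the average over all $n!$ permutations. With $b_t(\lambda)=\|\pi_tY-H_\lambda\pi_tY\|^2$, the two training errors are

$$
a(\lambda)=\|Y-H_\lambda Y\|^2,\qquad b(\lambda)=\Big(\frac1T\sum_t b_t(\lambda)^{p/2}\Big)^{2/p},\qquad p\in\{1,2\}.
$$

The choice $p=2$ averages squared errors and $p=1$ averages their square roots. Both occur in the MLR papers. Define

$$
s^2=\frac{\|Y-\bar Y\mathbf 1\|^2}{n-1},\qquad \widehat D(\lambda)=\frac{\|Y\|^2-b(\lambda)}{s^2}.
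$$

Every centered vector $y$ satisfies

$$
\mathbb E_\pi\big[\pi y(\pi y)^\top\big]=\frac{\|y\|^2}{n-1}\Big(I_n-\frac{\mathbf 1\mathbf 1^\top}{n}\Big). \tag{1}
$$

Hence $\widehat D=D$ exactly when $T=\infty$ and $p=2$.

**Muddling rules.** A *criterion* is a function $\Phi(a,b;Y,P)$, with values in a totally ordered set, that is strictly increasing in $a$. It may also depend on $n,r,\sigma$ and on the parameters $k,S$ below. A *muddling rule* is a measurable function $\hat\lambda$ of $(X,Y,(\pi_t))$ such that, for some criterion,

$$
\hat\lambda\in\operatorname*{arg\,min}_{\lambda\in[0,\infty]}\Phi\big(a(\lambda),b(\lambda);Y,P\big).
$$

Ties may be broken in any way. The class contains:

- the MLR losses $a-b$ and $\sqrt a-\sqrt b$;
- every reweighting $a-wb$, even when $w$ is computed from the labels and the least squares fit;
- threshold rules that maximize $b$ subject to $a\le\varphi(b)$, through the lexicographic order on $(\mathbb 1\{a>\varphi(b)\},-b,a)$.

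**Lower bound.** For an integer $k\ge1$, define

$$
\rho=\frac rk,\qquad \ell=1+\frac{\log\rho}{k},\qquad K=(\rho\,\ell^2)^{1/5}.
$$

**Theorem 2.1.** *There are absolute constants $c,\rho_0>0$ with the following property. Let $\rho\ge\rho_0$, $S\ge r$, $\sigma>0$, $T\in\{1,2,\dots,\infty\}$ and $p\in\{1,2\}$. For every muddling rule there is a problem $(X,\mu)$ of rank $r$, with $S/2\le\|\mu\|^2/\sigma^2\le S$, on which*

$$
\mathbb E\|H_{\hat\lambda}Y-\mu\|^2\ \ge\ cK\,(R^*+k\sigma^2).
$$

*There is also such a problem on which $R(\hat\lambda)\ge c\,(K/\ell)(R^*+k\sigma^2)$ with probability at least $c$.*

Appendix A contains the proof. Since $S\ge r$ is arbitrary, the theorem covers the whole regime $r\sigma^2\ll\|\mu\|^2\ll n\sigma^2$.

The second assertion also limits risk estimation. If a real-valued criterion, shifted by a term free of $\lambda$, stays within a constant factor of $R(\lambda)$ for all $\lambda$, then $R(\hat\lambda)=O(R^*)$. As $r\to\infty$, this cannot hold with probability tending to one uniformly over designs.

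**Corollary 2.2.** *Let $\kappa\ge1$, $\delta\ge0$ and $S\ge r$. Suppose that a muddling rule satisfies $\mathbb E\|H_{\hat\lambda}Y-\mu\|^2\le\kappa R^*+\delta\sigma^2$ on all problems of rank $r$ with $S/2\le\|\mu\|^2/\sigma^2\le S$. Then $\kappa^4(\kappa+\delta)\ge c'r$ for an absolute constant $c'>0$.*

*Proof.* Take $k=\lfloor\delta/\kappa\rfloor+1$, so that $\delta\le\kappa k\le\kappa+\delta$. If $r/k\ge\rho_0$, Theorem 2.1 gives $\kappa^5k\ge c^5r$. Otherwise $\kappa^5k\ge k>r/\rho_0$. ∎

With a bounded leading constant, the best remainder thus has the order $r\sigma^2$ already achieved by $\lambda=0$. For an orthogonal design with $\|\mu\|^2\gg r\sigma^2$,

$$R^*=\frac{r\sigma^2\|\mu\|^2}{r\sigma^2+\|\mu\|^2}\sim r\sigma^2 .$$

So the existing guarantee for MLR sits at the only scale where a constant-factor guarantee can hold for all designs.

## 3. An optimal muddling rule

**The criterion.** Take $T=\infty$ and $p=2$. By (1), no permutation needs to be drawn. Let

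$$
\hat\sigma^2=\frac{\|Y-\bar Y\mathbf 1-PY\|^2}{n-1-r},\qquad f(t)=250\sqrt{t\log\rho}+\frac tK,
$$

and choose

$$
\hat\lambda\in\operatorname*{arg\,min}_{\lambda\in[0,\infty]}\Big\{a(\lambda)+\hat\sigma^2\big[\widehat D(\lambda)+f(\widehat D(\lambda))\big]\Big\}. \tag{2}
$$

This is a muddling rule, and it does not use $\sigma$.

**Theorem 3.1.** *There are absolute constants $C,\rho_0$ such that, if $\rho\ge\rho_0$, rule (2) satisfies*

$$
\mathbb E\|H_{\hat\lambda}Y-\mu\|^2\ \le\ CK\,(R^*+k\sigma^2)
$$

*for every centered design of rank $r<n/2$, every $\beta^*$ and every $\sigma>0$.*

Appendix B contains the proof. For $k=1$, the two theorems give the order $(r\log^2r)^{1/5}$.

**Comments.**

- Up to noise and a term free of $\lambda$, the quantity $a+\hat\sigma^2\widehat D$ equals the squared bias $B$. It contains no variance term. In $f$, the square root absorbs the noise and the linear part stands in for the variance.

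- Here is a heuristic for the exponent, with $\sigma=1$ and logarithms ignored. A design with $r$ weak directions reaches $D\approx m$ with variance $m^2/r$. A design with $m$ isolated directions reaches it with variance $m$. Suppose that fitting this far starts to remove a squared bias $\Delta$. On the second design, doing so costs a factor $m/\Delta$. On the first, declining costs $\Delta/R^*$, where $R^*\approx\min_t(\Delta/t^2+t^2m^2/r)\approx m\sqrt{\Delta/r}$. Setting both factors to $K$ and $R^*$ to $k$ gives $K^5=r/k$.

- Other uses of permutations escape the bound. The covariance statistic of Tibshirani and Knight (1999) is here $\mathbb E_\pi\langle\pi Y,H_\lambda\pi Y\rangle=s^2\operatorname{tr}H_\lambda$, from which $C_L$ can be computed.

- The theorems identify rates. The constants produced by the proofs are far from practical values.

## 4. Conclusion

In fixed-design Gaussian Ridge regression, the best muddling rule loses a worst-case factor of order $(r\log^2r)^{1/5}$ against $R^*+\sigma^2$. More permutations, a known noise level and nonlinear combinations of the two errors do not remove this loss.

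Our results concern fixed features, in-sample risk and global minimizers. They do not cover rules that stop at a local minimum, or criteria that use $\lambda$ itself. We also leave open whether the optimal rate is attainable with a single permutation.

## Appendix A. The lower bound

In both appendices we rescale so that $\sigma=1$. The symbol $O(\cdot)$ hides absolute constants. The symbol $o(\cdot)$ refers to $\rho\to\infty$ and is uniform in all other parameters. Inequalities are asserted for $\rho\ge\rho_0$, with $\rho_0$ large enough.

### A.1. Two designs with the same labels

Set

$$\Delta=Kk/10,\qquad m=\lceil K^2k/\ell\rceil,\qquad \eta=\sqrt{\Delta/r},\qquad L=400 .$$

From $K^5=\rho\ell^2$ and $1\le\ell\le1+\log\rho$ we get

$$
\frac{k+\log\rho}{200}\le\frac{\Delta^2}{m}\le\frac{k+\log\rho}{100},\qquad
\frac m\Delta\ge\frac{10K}{\ell},\qquad \frac mr\le2\rho^{-3/5},\qquad \frac{Km^2}{r}\le4k. \tag{3}
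$$

Since $K/\ell=\rho^{1/5}\ell^{-3/5}\to\infty$, it follows that

$$1\ll\sqrt m\ll\Delta\ll m\ll r\le S.$$

Let $N=n-1$. Fix an $r$-dimensional subspace of $\mathbb R^N$ and a vector $\theta$ in it with $\|\theta\|^2=S$. We split this subspace into three orthogonal blocks in two different ways. Block $j$ has projector $\Pi_j$, dimension $d_j$, signal energy $S_j=\|\Pi_j\theta\|^2$ and an assigned eigenvalue $\nu_j$.

| Problem | $(d_1,d_2,d_3)$ | $(S_1,S_2,S_3)$ | $(\nu_1,\nu_2,\nu_3)$ |
|---|---|---|---|
| I | $(1,\ 1,\ r-2)$ | $(S-\Delta,\ \Delta,\ 0)$ | $(S^2,\ 1,\ m/r)$ |
| II | $(4L^2,\ m,\ r-m-4L^2)$ | $(S-4\Delta,\ 4\Delta,\ 0)$ | $(S^2,\ 1,\ S^{-2})$ |

Both splittings exist because the orthogonal group acts transitively on spheres.

Let $U:\mathbb R^N\to\mathbf 1^\perp$ be a Haar-distributed isometry. Let $\zeta\sim\mathcal N(0,I_N)$ and $\zeta_0\sim\mathcal N(0,1)$. These variables and the permutations are all independent. Put

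$$
\mu=U\theta,\qquad \xi=U\zeta+\zeta_0\mathbf 1/\sqrt n,\qquad X=U\Big(\sum_j\sqrt{\nu_j}\,\Pi_j\Big)U^\top .
$$

Given $U$, the vector $\xi$ is standard Gaussian and each problem is admissible in Theorem 2.1. Its oracle risk does not depend on $U$. It therefore suffices to prove the bounds on average over $U$.

The two problems share $Y$ and $P$. They therefore use the *same* function $\Phi(\cdot,\cdot;Y,P)$.

On block $j$, the operator $H_\lambda$ acts as $h_j=\nu_j/(\nu_j+\lambda)$. Write $g_j=1-(1-h_j)^2$, so that $h_j\le g_j\le2h_j$.

### A.2. Proof of Theorem 2.1

For each of the six blocks, define

$$
W_j=\|\Pi_j\zeta\|^2-d_j,\qquad Q_{jt}=\frac{\|\Pi_jU^\top\pi_tY\|^2}{s^2},\qquad E_j=\frac2T\sum_t|Q_{jt}-d_j| .
$$

For a constant $\omega$, let $\Omega$ be the event on which:

1. $E_j\le L\sqrt{d_j}$ for all six blocks;
2. $|W_j|\le\omega\sqrt{d_j}$ and $|\langle\Pi_j\theta,\zeta\rangle|\le\omega\sqrt{S_j}$ for all six blocks;
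3. $W_2\ge2L\sqrt m$ in Problem II.

Define two sets of parameters, where $h_3$ refers to Problem I:

$$
\Lambda_{\rm I}=\{\lambda\le1/8:\ h_3(\lambda)\le\eta\},\qquad \Lambda_{\rm II}=[3,S^2].
$$

We use three lemmas, proved in Sections A.3 to A.5.

**Lemma A.1.** *There are absolute constants $\omega,c_0>0$ such that $\mathbb P(\Omega)\ge2c_0$.*

**Lemma A.2.** *On $\Omega$, for every $\lambda\in\Lambda_{\rm I}$ there is $\lambda'$ with $b_{\rm II}(\lambda')=b_{\rm I}(\lambda)$ and $a_{\rm II}(\lambda')<a_{\rm I}(\lambda)$. The same holds with I and II exchanged.*

**Lemma A.3.** *On $\Omega$, both $R(\lambda)$ and $\|H_\lambda Y-\mu\|^2$ are at least $\Delta/100$ in Problem I when $\lambda\notin\Lambda_{\rm I}$. Both are at least $m/20$ in Problem II when $\lambda\notin\Lambda_{\rm II}$.*

Work on $\Omega$. If $\hat\lambda_{\rm I}\in\Lambda_{\rm I}$, Lemma A.2 and the monotonicity of $\Phi$ show that the minimum of the criterion is strictly smaller in Problem II than in Problem I. If $\hat\lambda_{\rm II}\in\Lambda_{\rm II}$, the opposite strict inequality holds. The two inclusions are thus incompatible, and one of the following cases occurs.

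**Case 1: $\mathbb P(\Omega,\ \hat\lambda_{\rm I}\notin\Lambda_{\rm I})\ge c_0$.** By (3),

$$R_{\rm I}(K^{-1/2})\le3+\Delta/K+Km^2/r\le8k .$$

Since $\Delta=Kk/10$, Lemma A.3 gives both assertions of the theorem.

**Case 2: $\mathbb P(\Omega,\ \hat\lambda_{\rm II}\notin\Lambda_{\rm II})\ge c_0$.** Here

$$R_{\rm II}(S)+k\le S^{-1}+4\Delta+4L^2+rS^{-2}+k\le6\Delta .$$

Since $m/\Delta\ge10K/\ell$, Lemma A.3 gives the second assertion. It also gives the first when $k\ge\log\rho$, because then $\ell\le2$.

It remains to prove the first assertion in Case 2 when $k<\log\rho$. We use the sign-mixture argument of Ingster (1993). Let Problem III have the design of Problem II and the signal $\mu_0=U\Pi_1\theta$. Then $\|\mu_0\|^2\in[S/2,S]$ and $R_{\rm III}(S)\le4L^2+2$.

Consider the event

$$\mathcal E=\{\|H_{\hat\lambda}Y-\mu_0\|^2\ge m/25\},$$

which is determined by $(X,\mu_0,Y,(\pi_t))$. As $\|\mu-\mu_0\|=2\sqrt\Delta=o(\sqrt m)$, Lemma A.3 gives $\mathbb P_{\rm II}(\mathcal E)\ge c_0$.

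Choose an orthonormal basis $\phi_1,\dots,\phi_m$ of block 2 in which $\Pi_2\theta=\sqrt{4\Delta/m}\sum_i\phi_i$. For $\varepsilon\in\{\pm1\}^m$, let $O_\varepsilon$ send $\phi_i$ to $\varepsilon_i\phi_i$ and fix the orthogonal complement. Replacing $U$ by $UO_\varepsilon$ preserves its law and leaves $X$ and $\mu_0$ unchanged. Since $\xi$ is independent of $U$, the event $\mathcal E$ still has probability at least $c_0$ when the signal is

$$\mu_0+\sqrt{4\Delta/m}\,\sum_i\varepsilon_iU\phi_i,\qquad \varepsilon\text{ uniform on }\{\pm1\}^m.$$

Given $U$, the likelihood ratio of this mixture with respect to Problem III has second moment $\cosh(4\Delta/m)^m\le\exp(8\Delta^2/m)$. By (3) and $k<\log\rho$, this is at most $\rho^{0.16}$. Cauchy–Schwarz then gives $\mathbb P_{\rm III}(\mathcal E)\ge c_0^2\rho^{-0.16}$.

Finally $K/\ell\ge\rho^{0.16}$ for large $\rho$, so

$$
\mathbb E_{\rm III}\|H_{\hat\lambda}Y-\mu_0\|^2\ \ge\ \frac{c_0^2}{25}\,\rho^{-0.16}\,\frac{K^2k}{\ell}\ \ge\ \frac{c_0^2}{25}\,Kk .
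$$

Since $R^*_{\rm III}+k=O(k)$, the theorem follows. ∎

### A.3. Proof of Lemma A.1

We first show that, for a block with projector $\Pi$ and dimension $d$, and one uniform permutation $\pi$,

$$
\mathbb E\big[\,|Q-d|\ \big|\ \zeta\,\big]\le16\sqrt d . \tag{4}
$$

Condition on $\zeta$ and let $u=(\theta+\zeta)/\|\theta+\zeta\|$. Then $Q=N\|\Pi v\|^2$, where $v=U^\top\pi Uu$ is a unit vector. The law of $v$ is invariant under orthogonal maps that fix $u$. We may therefore write

$$v=\gamma u+\sqrt{1-\gamma^2}\,w,$$

with $w$ uniform on the unit sphere of $u^\perp$ and independent of $\gamma$. By (1), $\mathbb E\gamma^2=1/N$.

A uniform unit vector $v'$ can be written in the same form, with the same $w$ and a coefficient $\gamma'$ satisfying $\mathbb E\gamma'^2=1/N$. Since $\|v-w\|^2\le2\gamma^2$, and likewise for $v'$, we get $N\,\mathbb E\|v-v'\|^2\le8$.

The variable $Q'=N\|\Pi v'\|^2$ is a rescaled Beta variable with mean $d$ and variance at most $2d$. Moreover

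$$|Q-Q'|\le N\|v-v'\|^2+2\sqrt{NQ'}\,\|v-v'\|.$$

Hence $\mathbb E|Q-d|\le8+2\sqrt{8d}+\sqrt{2d}$, which proves (4).

It follows that $\mathbb E[E_j\mid\zeta]\le32\sqrt{d_j}$ for every $T$. By Markov's inequality, condition 1 has conditional probability at least $1-6\cdot32/400>1/2$ given $\zeta$.

Conditions 2 and 3 depend only on $\zeta$. By the central limit theorem, the probability of condition 3 tends to $q=\mathbb P(\mathcal N(0,2)\ge2L)>0$. By Chebyshev's inequality, condition 2 fails with probability at most $18/\omega^2$. Taking $\omega^2=72/q$ gives $\mathbb P(\Omega)\ge q/4$. ∎

### A.4. Proof of Lemma A.2

**The permuted-label error.** We have $b_t=\|Y\|^2-s^2\sum_jg_jQ_{jt}$. Let $\bar b=\|Y\|^2-s^2D$, which is nonnegative by (1). The average over $t$ of $|b_t-\bar b|$ is at most $\frac{s^2}{2}\sum_jg_jE_j$.

For $p=2$, $b$ is the average of the $b_t$. For $p=1$, it is that average minus the empirical variance of the $\sqrt{b_t}$. This variance is at most the average of $(\sqrt{b_t}-\sqrt{\bar b})^2\le|b_t-\bar b|$. In both cases,

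$$
\Big|\widehat D-\sum_jg_jd_j\Big|\le\sum_jg_jE_j . \tag{5}
$$

**The true-label error.** Let $F=a+\widehat D-\|\xi\|^2$ and $\alpha_j=S_j+2\langle\Pi_j\theta,\zeta\rangle$. We have

$$a=\|Y\|^2-\sum_jg_j(\alpha_j+d_j+W_j),\qquad \|Y\|^2=\|\xi\|^2+\sum_j\alpha_j.$$

Therefore

$$
F=\sum_j(1-g_j)\alpha_j-\sum_jg_jW_j+(\widehat D-D). \tag{6}
$$

On $\Omega$ we have $\alpha_j=(1+o(1))S_j\ge0$, and the last two terms of (6) are $O(\sum_jg_j\sqrt{d_j})$. In Problem II we also have $E_j\le d_j/2$ for every $j$.

The two problems share $Y$ and $\xi$. It is therefore enough to find $\lambda'$ with the same value of $\widehat D$ and a strictly smaller value of $F$. Both functions are continuous in the parameter.

**Parameters in $\Lambda_{\rm I}$.** For $\lambda\in\Lambda_{\rm I}$ we have $4m/r\le g_3\le2\eta$ in Problem I. By (5) and (6),

$$
3m\le\widehat D_{\rm I}(\lambda)\le3\eta r,\qquad F_{\rm I}(\lambda)\ge-O(\sqrt\Delta).
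$$

In Problem II, let $\lambda'$ decrease from $1/S$ to the value at which $h_3=4\eta$. At the start $h_3\le1/S$, so $\widehat D_{\rm II}\le2m$. At the end $\widehat D_{\rm II}\ge3\eta r$.

Throughout this range, $1-g_1$ and $1-g_2$ are at most $S^{-2}$, and $g_3\le8\eta$. Conditions 1 and 3 give $W_2-E_2\ge L\sqrt m$. Hence

$$
F_{\rm II}(\lambda')\le-g_2(W_2-E_2)+O(\sqrt\Delta)\le-\tfrac L2\sqrt m+O(\sqrt\Delta).
$$

This is below $F_{\rm I}(\lambda)$ because $\Delta=o(m)$. The intermediate value theorem provides $\lambda'$.

**Parameters in $\Lambda_{\rm II}$.** For $\lambda\in\Lambda_{\rm II}$ we have $g_1\ge3/4$, $g_2\le7/16$ and $g_3\le S^{-2}$ in Problem II. Thus

$$
L^2\le\widehat D_{\rm II}(\lambda)\le m/2,\qquad F_{\rm II}(\lambda)\ge\big(\tfrac94-o(1)\big)\Delta-O(\sqrt m)\ge2\Delta .
$$

In Problem I, let $\lambda'$ decrease from $S$ to $1$. At the start $\widehat D_{\rm I}\le2(1+L)+o(1)<L^2$. At the end $\widehat D_{\rm I}\ge(1-o(1))m$.

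Throughout this range, $1-g_1\le S^{-2}$ and $g_3\le2m/r$. Since $m/\sqrt r\le\sqrt m=o(\Delta)$,

$$
F_{\rm I}(\lambda')\le(1+o(1))\Delta+O(1+m/\sqrt r)<2\Delta .
$$

The intermediate value theorem again provides $\lambda'$. ∎

### A.5. Proof of Lemma A.3

Block $j$ contributes $(1-h_j)^2S_j+h_j^2d_j$ to the risk and $\|h_j\Pi_j\zeta-(1-h_j)\Pi_j\theta\|^2$ to the loss. The following bounds hold for both contributions. For the loss we use condition 2 and the triangle inequality.

- In Problem I with $\lambda>1/8$, we have $1-h_2>1/9$ and $\|\Pi_2\zeta\|=O(1)$. Block 2 contributes at least $(1-o(1))\Delta/81$.
- In Problem I with $h_3>\eta$, block 3 contributes at least $(1-o(1))\eta^2r=(1-o(1))\Delta$.
- In Problem II with $\lambda>S^2$, we have $1-h_1>1/2$ and $\|\Pi_1\zeta\|=O(1)$. Block 1 contributes at least $(1-o(1))S/4$.
- In Problem II with $\lambda<3$, we have $h_2>1/4$ and $\|\Pi_2\theta\|=o(\sqrt m)$. Block 2 contributes at least $(1-o(1))m/16$. ∎

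## Appendix B. The upper bound

Here $\widehat D=D$. Set

$$x=3\log\rho,\qquad \psi(t)=3\sqrt{x(t+k)}+2x .$$

The function $\psi$ is increasing and concave, and $144\sqrt{xt}\le f(t)-t/K\le145\sqrt{xt}$. Note also that $V\le D\le r$.

### B.1. Proof of Theorem 3.1

We use two lemmas, proved in Sections B.2 and B.3.

**Lemma B.1.** *With probability at least $1-\rho^{-2}$, we have $1/2\le\hat\sigma^2\le3/2$ and, simultaneously for all $\lambda$,*

$$
\big|a+\hat\sigma^2D-\|\xi\|^2-B\big|\le\tfrac12B+4x+2\psi(D),\qquad \|H_\lambda\xi\|^2\le V+\psi(V).
$$

**Lemma B.2.** *Let $0<\lambda<\infty$.*

*(i) For $t\ge1$, $B(t\lambda)\le t^2B(\lambda)$ and $D(t\lambda)\le4V(\lambda)+4\sqrt{rV(\lambda)}/t$.*

*(ii) If $0\le\lambda'\le\lambda$ and $D(\lambda')\le4D(\lambda)$, then $V(\lambda')\le64V(\lambda)$.*

Fix $\lambda_0\in(0,\infty)$ and put

$$G=R(\lambda_0)+k,\qquad \lambda_1=\sqrt K\,\lambda_0,\qquad \lambda_2=\hat\lambda .$$

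Write $B_i,V_i,D_i$ for the values at $\lambda_i$. The definitions give

$$
x\le6K,\qquad x\le3G\ell,\qquad r\le\rho G,\qquad \sqrt{\rho/K}=K^2/\ell\ge1. \tag{7}
$$

We first work on the event of Lemma B.1. Since $\hat\lambda$ minimizes (2), for $i\in\{0,1\}$,

$$
\tfrac12B_2+\hat\sigma^2f(D_2)-2\psi(D_2)\le\tfrac32B_i+\hat\sigma^2f(D_i)+2\psi(D_i)+8x. \tag{8}
$$

**Bias.** Lemma B.2(i) and (7) give $B_1\le KG$ and $D_1\le8GK^2/\ell$. Hence

$$\sqrt{x(D_1+k)}\le6KG,\qquad D_1/K\le8KG,$$

and the right side of (8) is $O(KG)$ for $i=1$. On the left side,

$$\hat\sigma^2f(D_2)-2\psi(D_2)\ge-6\sqrt{xk}-4x\ge-O(KG).$$

Therefore $B_2=O(KG)$.

**Variance.** Three cases are immediate.

- If $\lambda_2\ge\lambda_0$, then $V_2\le V_0$.
- If $\lambda_2<\lambda_0$ and $D_2\le4D_0$, then $V_2\le64V_0$ by Lemma B.2(ii).
- If $D_2\le\max(k,x)$, then $V_2\le D_2\le6KG$.

In the remaining case $D_2>\max(4D_0,k,x)$. Then

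$$f(D_0)\le f(D_2)/2,\qquad \psi(D_0)\le\psi(D_2)\le7\sqrt{xD_2},\qquad x\le\sqrt{xD_2}.$$

Inequality (8) with $i=0$ yields

$$
36\sqrt{xD_2}+\frac{D_2}{4K}\le\frac{f(D_2)}{4}\le\frac32B_0+36\sqrt{xD_2}.
$$

So $V_2\le D_2\le6KB_0$. In all cases $V_2=O(KG)$.

**Conclusion.** On the event of Lemma B.1,

$$\|H_{\hat\lambda}Y-\mu\|^2\le2B_2+2V_2+2\psi(V_2)=O(KG).$$

Off this event, compare the criterion at $\hat\lambda$ with its value at $0$:

$$
\|(P-H_{\hat\lambda})Y\|^2=a(\hat\lambda)-a(0)\le\hat\sigma^2(r+f(r))\le252\,\hat\sigma^2r .
$$

The loss is thus at most $2\|P\xi\|^2+504\,\hat\sigma^2r$, a variable whose $L^2$ norm is $O(r)$. By Cauchy–Schwarz, the exceptional event contributes $O(r/\rho)=O(k)$ to the expectation. Taking the infimum over $\lambda_0$ completes the proof. ∎

### B.2. Proof of Lemma B.1

Let $\mu_i,\xi_i$ ($1\le i\le r$) be coordinates in an orthonormal eigenbasis of $XX^\top$ on the range of $P$, sorted by decreasing eigenvalue $\nu_i$. With $h_i=\nu_i/(\nu_i+\lambda)$ and $g_i=2h_i-h_i^2$,

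$$
a+\hat\sigma^2D-\|\xi\|^2-B=2\sum_i(1-g_i)\mu_i\xi_i-\sum_ig_i(\xi_i^2-1)+(\hat\sigma^2-1)D . \tag{9}
$$

For $0\le j\le r$, put

$$Z_j=\sum_{i\le j}(\xi_i^2-1),\qquad M_j=\sum_{i>j}\mu_i\xi_i,\qquad A_j=\sum_{i>j}\mu_i^2.$$

**Quadratic term.** For $0\le t<1/2$ we have $\log\mathbb E e^{\pm t(\xi_i^2-1)}\le t^2/(1-2t)$. The Chernoff argument of Laurent and Massart (2000, Lemma 1), with Doob's inequality in place of Markov's, gives

$$
\mathbb P\Big(\max_{j\le J}|Z_j|>2\sqrt{Jx}+2x\Big)\le2e^{-x}. \tag{10}
$$

Apply this with $J=\min(2^ik,r)$ for $0\le i\le\lceil\log_2\rho\rceil$. Outside the union of these events, $|Z_j|\le\psi(j)$ for all $j$.

**Linear term.** As $j$ decreases, $\exp(\pm M_j/2-A_j/8)$ is a martingale of mean one. By Doob's inequality, $2|M_j|\le A_j/2+4x$ for all $j$, except with probability $2e^{-x}$.

**Noise estimate.** The variable $\hat\sigma^2$ is a normalized chi-square with at least $r\ge\rho$ degrees of freedom. By the tail bound (10), $|\hat\sigma^2-1|\le3\sqrt{x/r}\le1/2$, except with probability $2e^{-x}$. Then $|\hat\sigma^2-1|D\le3\sqrt{xD}\le\psi(D)$.

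The total exceptional probability is $O(\rho^{-3}\log\rho)$, which is at most $\rho^{-2}$.

**Uniformity in $\lambda$.** We write the monotone filter as a mixture of truncations, a standard device (see Blanchard et al., 2018b). As $1\ge g_1\ge\dots\ge g_r\ge0$, there is an auxiliary random index $J\in\{0,\dots,r\}$ with $\mathbb P(J\ge i)=g_i$. Averaging over $J$ alone,

$$
\sum_ig_i(\xi_i^2-1)=\mathbb E_JZ_J,\qquad \sum_i(1-g_i)\mu_i\xi_i=\mathbb E_JM_J,\qquad \mathbb E_JJ=D,\qquad \mathbb E_JA_J=B .
$$

Jensen's inequality gives $|\mathbb E_JZ_J|\le\psi(D)$. Also $2|\mathbb E_JM_J|\le B/2+4x$. Together with (9), this proves the first inequality. The same argument with weights $h_i^2$ gives $\sum_ih_i^2(\xi_i^2-1)\le\psi(V)$, which is the second. ∎

### B.3. Proof of Lemma B.2

(i) The bias bound follows from $1-h_i(t\lambda)\le t(1-h_i(\lambda))$.

Write $h_i=h_i(\lambda)$. If $h_i>1/2$, then $h_i(t\lambda)\le h_i\le2h_i^2$. Otherwise

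$$h_i(t\lambda)\le\frac{\nu_i}{t\lambda}=\frac{h_i}{t(1-h_i)}\le\frac{2h_i}{t}.$$

The bound on $D$ follows from $D(t\lambda)\le2\sum_ih_i(t\lambda)$ and $\sum_ih_i\le\sqrt{rV(\lambda)}$.

(ii) Let $\tau_j=\operatorname{tr}H_\lambda^j$. Since $\lambda\,\partial_\lambda h_i=-h_i(1-h_i)$, Cauchy–Schwarz gives

$$
\lambda\,\partial_\lambda\log\frac{\tau_1^2}{\tau_2}=2\Big(\frac{\tau_2}{\tau_1}-\frac{\tau_3}{\tau_2}\Big)\le0 .
$$

Hence $V(\lambda')\le V(\lambda)\big(\tau_1(\lambda')/\tau_1(\lambda)\big)^2$, also at $\lambda'=0$ by continuity. Finally, $\tau_1(\lambda')\le D(\lambda')\le4D(\lambda)\le8\tau_1(\lambda)$. ∎
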